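# THE MONOTONE BINOMIAL ESTIMATES AND THEIR CONSISTENCY, BY MULTIPLYING THE ODDS

Claude

*Autonomous unpublished manuscript*

**Summary.** Independent trials are made in $n$ groups whose probabilities of success are non-increasing from group to group. Ayer, Brunk, Ewing, Reid and Silverman [1] showed that the maximum likelihood estimates of these probabilities are unique, are given by four min-max formulas, and can be computed by pooling adjacent groups. They also proved consistency at a continuity point of the response curve, provided that many trials are made close to that point on each side.

This note derives all of these results from one lemma: if the proportion of successes in a run of groups exceeds every probability assigned to those groups, then multiplying all their odds by a suitable constant increases the likelihood by a definite factor. At the maximum such an increase cannot occur within the constraints, and this gives the formulas and the pooling rule. At the true probabilities a large increase is improbable, and this gives consistency, with an exponential bound. Only elementary calculus is used.

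**1. Introduction.** Let $F$ be a distribution function, and let a trial made at the point $t$ succeed with probability $p(t)=1-F(t)$. Independent trials are made at fixed points $t_1<\cdots<t_n$, and the numbers $p_j=p(t_j)$ are to be estimated. The solution in [1] has two parts: the determination of the estimates (Theorem 2.2, Corollary 2.1 and the pooling rule of that paper), and their consistency (Theorem 3.1 there). Both parts are proved in full below.

For the min-max formulas, [1] refers the reader to Brunk [3]. The usual proof today solves the corresponding least squares problem, and then transfers the solution to the likelihood by a second theorem ([2], Theorem 1.10; [10], Section 1.5). Jordan, Mühlemann and Ziegel [7] instead write the loss as a mixture of threshold losses and optimize at every threshold. Direct arguments are given by Ramsey [9] and by Mösching and Dümbgen ([8], Section 4.1). The latter is the closest to ours, and Theorem 2.1 below is the binomial form of the necessary condition in their Proposition 4.2. They obtain it first on intervals where the estimate is constant, and extend it by subdividing an interval and applying a mean value property. One may also start from optimality conditions, as Geyer [5] does for pooling and Chatterjee and Ghoshal [4] do for min-max formulas. All these authors treat problems other than, or more general than, the binomial one. Consistency is then a separate matter, which [1] settles by quoting an inequality of Kolmogorov.

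The simplification offered here is that one short computation, Lemma 2.1, replaces both the optimization theory and the quoted probability inequality. Multiplying the odds moves unequal probabilities together without disturbing their order, so no subdivision is needed. It is defined on all of $[0,1]$, so estimates equal to $0$ or $1$ are not a special case. There is no auxiliary least squares problem, no candidate whose optimality must be verified, and no induction on pooled problems.

The ingredients are classical. Multiplying the odds is exponential tilting, the counterpart of adding a constant in least squares. The bound on $g$ in Lemma 2.1 is Hoeffding's [6]. Reading min-max formulas from the level sets of the solution is a standard device ([10], Theorem 1.4.4; [4]; [8]). The first-passage argument in Section 3 is the one behind Ville's inequality [11], and exponential inequalities have been applied to monotone estimators before ([8], Section 4.3). What is claimed is the arrangement of these ideas into a single short proof, which assumes none of the cited results.

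**2. Determination of the estimates.** Let $a_j$ and $b_j$ count the successes and failures at $t_j$. As in [1], in this section they may be any non-negative real numbers with $N_j=a_j+b_j>0$. For $1\le r\le s\le n$ and $p\in[0,1]^n$, put

$$W(r,s)=\sum_{j=r}^s N_j,\qquad A(r,s)=\frac{1}{W(r,s)}\sum_{j=r}^s a_j,\qquad \Pi_{r,s}(p)=\prod_{j=r}^s p_j^{a_j}(1-p_j)^{b_j},$$

with $0^0=1$. The likelihood $\Pi=\Pi_{1,n}$ is to be maximized subject to

$$1\ge p_1\ge\cdots\ge p_n\ge0. \tag{2.1}$$

A maximizer exists by continuity and compactness. The maximum is positive, since $\Pi(\frac12,\dots,\frac12)>0$.

Multiplying the odds of a probability $x\in[0,1]$ by $e^\theta$ turns it into

$$T_\theta x=\frac{xe^\theta}{1-x+xe^\theta}\in[0,1].$$

This is continuous and non-decreasing in both $x$ and $\theta$, and $T_0x=x$. On vectors, $T_\theta$ acts coordinate by coordinate.

LEMMA 2.1. *Let $p\in[0,1]^n$ and $h>0$. If $A(r,s)\ge p_j+h$ for all $j$ with $r\le j\le s$, then*

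$$\Pi_{r,s}(T_{4h}\,p)\ \ge\ e^{2h^2W(r,s)}\,\Pi_{r,s}(p). \tag{2.2}$$

*If instead $A(r,s)\le p_j-h$ for all these $j$, then (2.2) holds with $T_{-4h}$ in place of $T_{4h}$.*

PROOF. For $x\in[0,1]$, let $g(\theta)=\log(1-x+xe^\theta)$. Then $g(0)=0$, $g'(\theta)=T_\theta x$ and $g''=g'(1-g')\le\frac14$, so that $g(\theta)\le\theta x+\theta^2/8$. The map $T_\theta$ multiplies $x$ by $e^{\theta-g(\theta)}$ and $1-x$ by $e^{-g(\theta)}$. It therefore multiplies $x^a(1-x)^b$ by $e^{\theta a-(a+b)g(\theta)}$, and hence

$$\Pi_{r,s}(T_\theta p)\ \ge\ \Pi_{r,s}(p)\exp\Big\{\theta\sum_{j=r}^s(a_j-N_jp_j)-\frac{\theta^2}{8}W(r,s)\Big\}.$$

Take $\theta=4h$ in the first case and $\theta=-4h$ in the second. The exponent is then at least $(4h^2-2h^2)W(r,s)$. ∎

Let $\bar p$ be any maximizer. A maximal interval of indices on which $\bar p$ is constant will be called a *level*.

THEOREM 2.1. *If $\bar p$ has the value $c$ on the level $[u,v]$, then*

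$$A(u,s)\le c\le A(r,v)\qquad(u\le s\le n,\ \ 1\le r\le v). \tag{2.3}$$

PROOF. Suppose that $A(u,s)>c$, and apply $T_{4h}$ to $\bar p_u,\dots,\bar p_s$ alone. These numbers are all at most $c$, so by Lemma 2.1 the likelihood strictly increases for every small $h>0$. They keep their order and none decreases. The only constraint in (2.1) that could fail is therefore $p_{u-1}\ge p_u$. This is either absent ($u=1$) or strict at $\bar p$, so it survives for small $h$, contradicting maximality. If $A(r,v)<c$, apply $T_{-4h}$ to $\bar p_r,\dots,\bar p_v$ in the same way; now $p_v\ge p_{v+1}$ is absent or strict. ∎

The pooling procedure begins with the blocks $\{1\},\dots,\{n\}$. A step joins any two adjacent blocks $[r,k]$ and $[k+1,s]$ whose ratios satisfy $A(r,k)\le A(k+1,s)$. One may stop whenever the ratios of the blocks are non-increasing, which happens after at most $n-1$ steps.

THEOREM 2.2. *The maximizer is unique, and for $1\le i\le n$,*

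$$\begin{aligned}\bar p_i&=\min_{1\le r\le i}\ \max_{i\le s\le n}A(r,s)=\max_{i\le s\le n}\ \min_{1\le r\le i}A(r,s)\\&=\min_{1\le r\le i}\ \max_{r\le s\le n}A(r,s)=\max_{i\le s\le n}\ \min_{1\le r\le s}A(r,s).\end{aligned} \tag{2.4}$$

*In whatever order the pooling is done, $\bar p_i$ is the ratio of the final block containing $i$.*

PROOF. Let $[u,v]$ be the level containing $i$, put $c=\bar p_i$, and use (2.3). In the two min-max expressions, every inner maximum is at least $c$ (take $s=v$), and the one with $r=u$ is at most $c$. In the two max-min expressions, every inner minimum is at most $c$ (take $r=u$), and the one with $s=v$ is at least $c$. Thus every maximizer satisfies (2.4), which also proves uniqueness.

If one level ends at $k$ and the next begins at $k+1$, then (2.3) gives

$$A(r,k)\ge\bar p_k>\bar p_{k+1}\ge A(k+1,s)\qquad(r\le k<s).$$

No step can therefore join blocks across $k$, and $[u,v]$ is a union of final blocks. By (2.3), the first of these has ratio at most $c$ and the last has ratio at least $c$. Since the ratios are non-increasing, all equal $c$. ∎

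**3. Consistency.** Now let $a_j,b_j$ be the counts in independent trials with true probabilities $p_j=p(t_j)$. Let $\bar p(t)$ be any non-increasing function with values in $[0,1]$ such that $\bar p(t_j)=\bar p_j$, and put $\bar F=1-\bar p$. The number and position of the observation points are restricted only as stated in the theorem.

THEOREM 3.1. *Let $\epsilon>0$ and $t'<t_0<t''$, with $|F(t)-F(t_0)|\le\epsilon/2$ on $[t',t'']$. (Such $t',t''$ exist whenever $F$ is continuous at $t_0$.) If each of $[t',t_0]$ and $[t_0,t'']$ receives at least $N\ge1$ trials, then*

$$\Pr\{|\bar F(t_0)-F(t_0)|\ge\epsilon\}\le2e^{-N\epsilon^2/2}. \tag{3.1}$$

*In particular, $\Pr\{|\bar F(t_0)-F(t_0)|<\epsilon\}>1-\eta$ if $N$ satisfies the condition of [1],*

$$\sum_{j=N}^\infty\frac1{j^2}+\frac1{4N}<\frac{\epsilon^2\eta}{32}. \tag{3.2}$$

PROOF. Put $q=p(t_0)$, and let $t_m,\dots,t_i$ be the observation points in $[t',t_0]$. For $i\le s\le n$, let $E_s$ be the event that $s$ is the least index $\ge i$ with $A(m,s)\ge q+\epsilon$. These events are disjoint. If $\bar p(t_0)\ge q+\epsilon$, one of them occurs, because (2.3) gives $A(m,v)\ge\bar p_i\ge\bar p(t_0)$, where $v$ ends the level containing $i$.

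Let $Q$ be the law of independent trials with probabilities $T_{2\epsilon}\,p_j$. The event $E_s$ depends only on the trials at $t_m,\dots,t_s$. A given list of outcomes of those trials has true probability $\Pi_{m,s}(p)$ and $Q$-probability $\Pi_{m,s}(T_{2\epsilon}\,p)$. Since $p_j\le p(t')\le q+\epsilon/2$ for all $j\ge m$, Lemma 2.1 applies with $h=\epsilon/2$ to every list in $E_s$. As $W(m,s)\ge N$, it follows that

$$\Pr\{\bar p(t_0)\ge q+\epsilon\}\le\sum_s\Pr(E_s)\le e^{-N\epsilon^2/2}\sum_sQ(E_s)\le e^{-N\epsilon^2/2}.$$

The other tail is symmetric. Let $t_k,\dots,t_l$ be the observation points in $[t_0,t'']$, so that $p_j\ge q-\epsilon/2$ for all $j\le l$. If $\bar p(t_0)\le q-\epsilon$, then (2.3) gives $A(r,l)\le q-\epsilon$ for some $r\le k$. Classifying the outcomes by the greatest such $r$, and using $T_{-2\epsilon}$, gives the same bound. This proves (3.1).

Finally, (3.2) implies $N\epsilon^2>8/\eta$, so that $2e^{-N\epsilon^2/2}<4/(N\epsilon^2)<\eta$. ∎

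For $\epsilon=0.1$ and $\eta=0.05$, condition (3.2) requires more than $80{,}000$ trials on each side of $t_0$. By (3.1), $738$ suffice.

REFERENCES

[1] M. AYER, H. D. BRUNK, G. M. EWING, W. T. REID AND E. SILVERMAN, "An empirical distribution function for sampling with incomplete information," *Ann. Math. Statist.*, Vol. 26 (1955), pp. 641–647.

[2] R. E. BARLOW, D. J. BARTHOLOMEW, J. M. BREMNER AND H. D. BRUNK, *Statistical Inference under Order Restrictions*, Wiley, New York, 1972.

[3] H. D. BRUNK, "Maximum likelihood estimates of monotone parameters," *Ann. Math. Statist.*, Vol. 26 (1955), pp. 607–616.

[4] S. CHATTERJEE AND D. GHOSHAL, "Pointwise minmax representations for total variation denoising on graphs," arXiv:2611.25287, 2026.

[5] C. J. GEYER, *Stat 8054 Lecture Notes: Isotonic Regression*, University of Minnesota, 2025.

[6] W. HOEFFDING, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, Vol. 58 (1963), pp. 13–30.

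[7] A. I. JORDAN, A. MÜHLEMANN AND J. F. ZIEGEL, "Optimal solutions to the isotonic regression problem," arXiv:1904.04761, version of 2020.

[8] A. MÖSCHING AND L. DÜMBGEN, "Monotone least squares and isotonic quantiles," arXiv:1901.02398, version of 2020.

[9] L. T. RAMSEY, "Maximum-likelihood non-decreasing response estimates," arXiv:1107.1025, 2011.

[10] T. ROBERTSON, F. T. WRIGHT AND R. L. DYKSTRA, *Order Restricted Statistical Inference*, Wiley, Chichester, 1988.

[11] J. VILLE, *Étude critique de la notion de collectif*, Gauthier-Villars, Paris, 1939.
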